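# A Short Proof of Corrected State-Based Confidence Bounds for Data-Driven Stochastic Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the confidence bound of Thorpe, Ortiz, and Oishi for stochastic reachability with conditional distribution embeddings. Their main theorem is vacuous if its standing assumption is read literally and false under the intended reading, because it omits the bias of the estimator. We give a short proof of a corrected theorem. Conditioning on the sampled states reduces the probabilistic argument to a second moment and one tail inequality, with no stability estimate and no symmetrization. Under a mild scaling condition, the published radius then bounds the deviation of the error from its bias, with the published constants, at every confidence level, and for all value functions at once. The backward recursion supplies a computable bound on the bias. Examples show that the correction is necessary and that the bias bound can be attained.

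## 1 Introduction

A safety probability estimated from data is useful for verification only if its error can be bounded. Stochastic reachability computes such probabilities by dynamic programming [2, 3]. When the dynamics are unknown, each expectation in the dynamic program can be estimated with a conditional distribution embedding [4, 5]. Thorpe, Ortiz, and Oishi [1, Theorem 15] state a computable, state-dependent confidence bound for this estimate. *We show that this bound is missing a term, and give a short proof of the statement obtained by restoring it.*

The closest valid results concern kernel regression. Vakili et al. [6] and Reed, Laurenti, and Lahijanian [7] split the error at a point into a noise-free part and a weighted sum of independent noise terms. We use the same split. Massiani et al. [8] treat Hilbert-space-valued outputs, including embeddings. These results assume a bound on the norm of the regression function. Gracia and Lahijanian [9] obtain an explicit bound for Lipschitz dynamics sampled repeatedly on a grid. Some regularity is needed, since distribution-free confidence intervals for a conditional probability cannot in general shrink to zero [10].

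Two other ingredients are borrowed. Combining a second moment with McDiarmid's inequality is standard for mean embeddings [11, Appendix A.1.10], and variance-aware refinements appear in [12]. Using the Bellman equation to bound a bias by a kernel discrepancy is an idea from off-policy evaluation; see Feng et al. [13] and the references there.

We do not prove the theorem of [1] at its intended strength, because it is false. Our main contribution is Theorem 8, which recovers the published radius for the centered error and gives a checkable condition under which the published inequality itself holds. Its probabilistic content is the short Lemma 5. There, a Markov inequality argument retains the empirical trace term of [1] without symmetrization or a union bound. We know of no other attempted proof of the published bound, and of no earlier counterexample.

Section 2 sets out the problem and the published claim. Section 3 proves the corrected theorem, and Section 4 discusses the kernel and the regularization parameter. Section 5 gives the counterexamples, and Section 6 concludes.

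## 2 Preliminaries

We write $\mathbf 1_A$ for the indicator of a set $A$ and $\|\cdot\|$ for the Euclidean norm. Sums run over $1,\dots,M$ unless indicated otherwise. Statement and equation numbers in [1] refer to its arXiv version.

### 2.1 System Model & Value Functions

Let $\mathcal X$ and $\mathcal U$ be Borel state and control spaces, and let $Q(\cdot\mid x,u)$ be an unknown stochastic kernel. Fix a stationary policy $\pi$, a horizon $N$, a Borel safe set $\mathcal K$, and a Borel target set $\mathcal T$. The value functions $V_t:\mathcal X\to[0,1]$ are defined by $V_N=\mathbf 1_{\mathcal T}$ and

$$
g_t(x,u)=\int_{\mathcal X}V_t(y)\,Q(\mathrm dy\mid x,u),\qquad V_{t-1}(x)=\mathbf 1_{\mathcal K}(x)\,g_t(x,\pi(x)). \tag{1}
$$

The safety probability from the initial state $x$ is $V_0(x)$ [3].

The data are triples $(y_i,x_i,u_i)$, $i=1,\dots,M$. The states $x_i$ are i.i.d. from a law with support $\mathcal X$, and $u_i=\pi(x_i)$. We call $(x_1,\dots,x_M)$ the *design*. Given the design, the successors $y_i\sim Q(\cdot\mid x_i,u_i)$ are independent.

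### 2.2 Conditional Distribution Embeddings

Let $k$ and $l$ be measurable positive-definite kernels on $\mathcal X$ and $\mathcal U$, with $k(x,x)\le\rho^2$ and $l(u,u)\le\rho^2$ for some $\rho>0$. Let $\mathscr H$ be the reproducing kernel Hilbert space (RKHS) of $k$. Since $|h(y)|\le\rho\|h\|_{\mathscr H}$, the Riesz representation theorem gives an element $m(x,u)\in\mathscr H$ such that

$$
\langle h,m(x,u)\rangle_{\mathscr H}=\int_{\mathcal X}h(y)\,Q(\mathrm dy\mid x,u)\qquad\text{for all }h\in\mathscr H. \tag{2}
$$

Let $\mathscr G$ be the RKHS of the product kernel $k\,l$. Fix a query point $(x,u)$, and put $\psi=k(x,\cdot)l(u,\cdot)$ and $\psi_i=k(x_i,\cdot)l(u_i,\cdot)$. These elements of $\mathscr G$ have norm at most $\rho^2$.

Given $\lambda>0$, the regularized least-squares estimate of $m(x,u)$ is $\sum_i\beta_i k(y_i,\cdot)$, where $\beta\in\mathbb R^M$ solves

$$
(G+\lambda MI)\beta=v,\qquad G_{ij}=\langle\psi_i,\psi_j\rangle_{\mathscr G},\qquad v_i=\langle\psi_i,\psi\rangle_{\mathscr G}. \tag{3}
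$$

The error in the estimated expectation of $V_t$ is

$$
e_t=g_t(x,u)-\sum_i\beta_iV_t(y_i).
$$

### 2.3 The Published Bound

**Assumption 1.** For $t=1,\dots,N$, we have $V_t\in\mathscr H$ and $\|V_t\|_{\mathscr H}\le1$.

**Remark 2.** Section 3.1 of [1] literally requires *every* $f\in\mathscr H$ to take values in $[0,1]$ and to have norm at most one. Since $\mathscr H$ is a vector space, this forces $\mathscr H=\{0\}$. Then $V_t=0$ and $e_t=0$, and the theorem holds trivially. Assumption 1 is the evident intended meaning.

For $\delta/2\in(0,1)$, define

$$
L=\log\frac2\delta,\qquad \tau=\Big(\sum_i\beta_i^2\,k(y_i,y_i)\Big)^{1/2},\qquad \eta=3\sqrt{\frac{\rho^2L}{2\lambda^2M}}.
$$

In the notation of [1], $\tau^2=\operatorname{tr}(\boldsymbol\beta^\top\Phi\Phi^\top\boldsymbol\beta)$, where $\boldsymbol\beta=\operatorname{diag}(\beta)$ and $\Phi_i=k(y_i,\cdot)$.

**Claim 3** ([1, Theorem 15]). *For any value function $V_t$, with probability at least $1-\delta/2$,*

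$$
|e_t|\le B:=2\tau+\eta. \tag{4}
$$

Section 5 shows that Claim 3 is false under Assumption 1.

## 3 Finite Sample Bounds

Replacing one observation can change every coefficient $\beta_i$, and this dependence is what complicates the argument in [1]. However, (3) does not involve the successors. Once the design is fixed, $\beta$ is a constant vector and the estimate is a weighted sum of independent terms.

**Throughout this section, all probabilities and expectations are conditional on the design.** In particular, the bias is

$$
b_t:=\mathbb E\,e_t=g_t(x,u)-\sum_i\beta_i\,g_t(x_i,u_i). \tag{5}
$$

### 3.1 Worst-Case Deviation of the Estimate From Its Mean

Besides Markov's inequality, we need one classical tail bound.

**Lemma 4** (McDiarmid's inequality [14]). *Let $F$ be a measurable function of independent random variables $y_1,\dots,y_M$. Suppose that changing only the $i$th argument changes $F$ by at most $c_i$. Then, for $\varepsilon>0$,*

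$$
\Pr(F-\mathbb EF\ge\varepsilon)\le\exp\Big(-2\varepsilon^2\Big/\sum_ic_i^2\Big).
$$

Put $\xi_i=k(y_i,\cdot)-m(x_i,u_i)$ and $D=\|\sum_i\beta_i\xi_i\|_{\mathscr H}$. Expanding $D^2$ gives a finite sum of values and integrals of $k$, so $D$ is measurable.

**Lemma 5.** *With probability at least $1-\delta/2$,*

$$
D\le\hat B:=\sqrt{\tau^2+\tfrac92L\rho^2\|\beta\|^2}. \tag{6}
$$

**Proof.** Let $s=\rho\|\beta\|$. If $s=0$, then $D=0$, so assume $s>0$. By (2) and independence, $\mathbb E\langle\xi_i,\xi_j\rangle_{\mathscr H}=0$ for $i\ne j$, and $\mathbb E\|\xi_i\|_{\mathscr H}^2=\mathbb E\,k(y_i,y_i)-\|m(x_i,u_i)\|_{\mathscr H}^2$. Hence

$$
\mathbb ED^2\le\mathbb E\tau^2,\qquad\text{while always}\qquad\tau^2\le s^2.
$$

Suppose $L\le2$. The variable $Z=D^2+s^2-\tau^2$ is nonnegative and has mean at most $s^2$. By Markov's inequality,

$$
\Pr(D>\hat B)=\Pr\big(Z>(1+\tfrac92L)s^2\big)\le\frac1{1+\frac92L}\le e^{-L}.
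$$

The last step holds because $e^L\le1+\frac92L$ at $L=0$ and $L=2$, and hence between them by convexity.

Suppose $L\ge2$. Then $\mathbb ED\le s\le s\sqrt{L/2}$, while $\hat B\ge3s\sqrt{L/2}$. Changing $y_i$ changes $D$ by at most $c_i=2\rho|\beta_i|$, and $\sum_ic_i^2=4s^2$. By Lemma 4,

$$
\Pr(D>\hat B)\le\Pr\big(D-\mathbb ED\ge2s\sqrt{L/2}\big)\le e^{-L}.
$$

Since $e^{-L}=\delta/2$, the lemma follows. ∎

To compare $\hat B$ with $B$, we bound the coefficients.

**Lemma 6.** *Let $\gamma=\min\{\rho^4,\ \rho^2\sqrt\lambda/2\}$. Then $\|\beta\|\le\gamma/(\lambda\sqrt M)$, and $\hat B\le\tau+\gamma\eta$.*

**Proof.** Since $G$ is positive semidefinite and $|v_i|\le\rho^4$, equation (3) gives $\|\beta\|\le\|v\|/(\lambda M)\le\rho^4/(\lambda\sqrt M)$. Next, put $w=\sum_i\beta_i\psi_i$ and multiply (3) by $\beta^\top$ to get

$$
\lambda M\|\beta\|^2=\langle w,\psi\rangle_{\mathscr G}-\|w\|_{\mathscr G}^2\le\tfrac14\|\psi\|_{\mathscr G}^2\le\tfrac14\rho^4.
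$$

These two bounds give the first assertion. The second follows from $\hat B\le\tau+3\rho\|\beta\|\sqrt{L/2}$. ∎

### 3.2 Bounding the Bias Through the Backward Recursion

The bias involves the unknown function $g_t$. On the safe set, however, (1) identifies $g_t(\cdot,\pi(\cdot))$ with $V_{t-1}$. For $t\ge2$, Assumption 1 therefore already provides the regularity that we need. Define

$$
A(x)=\Big\|k(x,\cdot)-\sum_i\beta_ik(x_i,\cdot)\Big\|_{\mathscr H}+\sum_{i:\,x_i\notin\mathcal K}|\beta_i|. \tag{7}
$$

This is computable from the design, since the square of the norm equals $k(x,x)-2\sum_i\beta_ik(x,x_i)+\sum_{i,j}\beta_i\beta_jk(x_i,x_j)$.

**Lemma 7.** *If $x\in\mathcal K$, $u=\pi(x)$, and $V_{t-1}$ lies in the unit ball of $\mathscr H$, then $|b_t|\le A(x)$.*

**Proof.** By (1), $g_t(x',\pi(x'))=V_{t-1}(x')$ for $x'\in\mathcal K$, and $V_{t-1}$ vanishes outside $\mathcal K$. Thus

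$$
b_t=\Big\langle V_{t-1},\ k(x,\cdot)-\sum_i\beta_ik(x_i,\cdot)\Big\rangle_{\mathscr H}-\sum_{i:\,x_i\notin\mathcal K}\beta_i\,g_t(x_i,u_i).
$$

Apply Cauchy–Schwarz to the first term and $0\le g_t\le1$ to the second. ∎

The pairs $(x,\pi(x))$ with $x\in\mathcal K$ are the only ones at which the recursion (1) needs an expectation.

### 3.3 The Corrected Confidence Bound

**Theorem 8.** *Let Assumption 1 hold, and fix $(x,u)$, $\lambda>0$, and $\delta/2\in(0,1)$. With probability at least $1-\delta/2$, conditionally on the design and hence also unconditionally, the following statements hold simultaneously for $t=1,\dots,N$.*

*(i) The centered error satisfies*

$$
|e_t-b_t|\le\hat B\le\tau+\gamma\eta. \tag{8}
$$

*In particular, if $\rho\le1$ or $\lambda\rho^4\le4$, then*

$$
|e_t-b_t|\le2\sqrt{\operatorname{tr}(\boldsymbol\beta^\top\Phi\Phi^\top\boldsymbol\beta)}+3\sqrt{\frac{\rho^2\log(2/\delta)}{2\lambda^2M}}. \tag{9}
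$$

*(ii) Suppose that $x\in\mathcal K$ and $u=\pi(x)$. If $t=1$, suppose also that $V_0$ lies in the unit ball of $\mathscr H$. Then*

$$
|e_t|\le A(x)+\hat B. \tag{10}
$$

*(iii) The published inequality (4) holds whenever $|b_t|\le(1-\gamma)\eta$. In the setting of (ii), it suffices that $A(x)\le(1-\gamma)\eta$.*

**Proof.** By (2) and the reproducing property, $b_t-e_t=\langle V_t,\sum_i\beta_i\xi_i\rangle_{\mathscr H}$. Therefore $|e_t-b_t|\le D$ for every $t$, and Lemmas 5 and 6 give (8). Either condition stated for (9) implies $\gamma\le1$, so (9) follows. Parts (ii) and (iii) follow from (8), Lemma 7, and the triangle inequality. ∎

The proof of (i) applies on the same event to every function in the unit ball of $\mathscr H$. It therefore also gives the centered form of the uniform bound [1, Eq. (35)]. Moreover, (8) implies $|e_t|\ge|b_t|-\hat B$, so any valid bound must account for the bias.

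**Remark 9.** The argument in [1] uses a stability estimate, McDiarmid's inequality, a ghost sample, Rademacher symmetrization, and McDiarmid's inequality a second time. Lemmas 5 and 6 replace all five steps. The bias is lost in [1, Eq. (26)], where the true expectation is replaced by the mean of the ghost-sample estimate. That replacement presumes that the regularized estimator is unbiased.

## 4 Kernel and Parameter Selection

### 4.1 Kernel Selection

Assumption 1 is restrictive. If $k$ is continuous and $\mathcal X$ is connected, then $\mathbf 1_{\mathcal T}\in\mathscr H$ forces $\mathcal T$ to be empty or all of $\mathcal X$. A related difficulty is noted in [9].

For a single $t$, the argument of [6, 7] avoids this assumption. Apply Lemma 4 to $\pm e_t$ with $c_i=|\beta_i|$. With probability at least $1-\delta/2$,

$$
|e_t-b_t|\le\|\beta\|\sqrt{\log(4/\delta)/2}.
$$

The bias then requires a hypothesis on the dynamics. If $g_t\in\mathscr G$ and $\|g_t\|_{\mathscr G}\le R$, then (5) gives $|b_t|\le R\,\|\psi-\sum_i\beta_i\psi_i\|_{\mathscr G}$. This bias bound holds at every $(x,u)$ and can also be combined with (8).

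### 4.2 Parameter Selection

By Lemma 6, the published radius $B$ tends to zero as $\lambda\to\infty$. The term $A(x)$ records the cost of such regularization.

For simplicity, take $l\equiv1$ and $\mathcal K=\mathcal X$. Equation (3) then says that $\beta$ minimizes

$$
a\mapsto\Big\|k(x,\cdot)-\sum_ia_ik(x_i,\cdot)\Big\|_{\mathscr H}^2+\lambda M\|a\|^2.
$$

Suppose that $n\ge1$ sampled states satisfy $\|k(x_i,\cdot)-k(x,\cdot)\|_{\mathscr H}\le\omega$. Comparing $\beta$ with equal weights $1/n$ on these states, and using Lemma 6 with $\tau\le\rho\|\beta\|$, we obtain

$$
A(x)\le\sqrt{\omega^2+\frac{\lambda M}{n}},\qquad \hat B\le\frac{\rho^3}{2}\sqrt{\frac{1+\frac92L}{\lambda M}}.
$$

The guarantee thus improves with the number of observations near $x$. If $k$ is continuous, full support implies that $n/M$ almost surely has a positive limit for each $\omega>0$. The radius in (10) then tends to zero almost surely whenever $\lambda\to0$ and $\lambda M\to\infty$.

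## 5 Examples

### 5.1 An Arbitrary System

The failure of Claim 3 does not depend on a special kernel or sampling law.

**Proposition 10.** *Take any system and kernels as in Sections 2.1 and 2.2, and suppose that $q:=g_t(x,u)>0$. Fix $\delta$ and $\lambda\ge2\rho^4/q$. For all sufficiently large $M$, inequality (4) fails for every sample.*

**Proof.** Since $0\le V_t\le1$, Lemma 6 gives $|\sum_i\beta_iV_t(y_i)|\le\sqrt M\|\beta\|\le\rho^4/\lambda\le q/2$. Hence $e_t\ge q/2$. On the other hand, $\tau\le\rho\|\beta\|$ gives

$$
B\le\frac{2\rho^5+3\rho\sqrt{L/2}}{\lambda\sqrt M},
$$

which is less than $q/2$ for large $M$. ∎

### 5.2 Two Absorbing States

Choosing $\lambda$ small does not rescue the claim. Let $\mathcal X=\mathcal K=\{0,1\}$ and $\mathcal T=\{1\}$, with a single control and both states absorbing. Take $l\equiv1$, and let $k(x,x')$ equal one if $x=x'$ and zero otherwise. This kernel is universal, and $\rho=1$. Every value function, including $V_0$, equals $k(1,\cdot)$ and has norm one, so Assumption 1 holds.

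Sample state $1$ with probability $p\in(0,1)$, and let $n$ be the number of indices with $x_i=1$. At $x=1$, equation (3) gives $\beta_i=\mathbf 1_{\{1\}}(x_i)/(n+\lambda M)$. Therefore

$$
e_t=b_t=A(1)=\frac{\lambda M}{n+\lambda M}\ge\frac\lambda{1+\lambda},\qquad 2\tau=\frac{2\sqrt n}{n+\lambda M}\le\frac1{\sqrt{\lambda M}}.
$$

In particular, Lemma 7 holds with equality. For $\lambda=1$, $M=2500$, and $\delta=0.1$, every sample has $e_t\ge0.5$ and $B<0.1$.

Now take *any* $M$, $\lambda$, and $\delta$ with $\eta<1$. With probability $(1-p)^M$ we have $n=0$, and then $e_t=1>\eta=B$. This probability exceeds $\delta/2$ for small $p$. Thus, for $\rho=1$, Claim 3 has a counterexample at every parameter choice for which its radius can be less than one.

The condition in Theorem 8(iii) is nevertheless attainable with a small radius. For fixed $p$ and $\lambda=M^{-1/3}$, we have $\gamma\to0$, $A(1)\sim M^{-1/3}/p$ almost surely, and $\eta$ of order $M^{-1/6}$.

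A variant shows that (9) needs a scaling condition. Let $N=1$, let every successor be uniform on $\{0,1\}$, and take $l\equiv c$ and $\lambda=c$ with $c\ge1$, so that $\rho=\sqrt c$. Fix $M=25$ and $\delta/2<(p/2)^{25}$. With probability $(p/2)^{25}$, all $x_i$ and $y_i$ equal $1$. On this event, at $x=1$, we have $\beta_i=1/50$, $|e_1-b_1|=1/4$, and $2\tau=1/5$. Since $\eta\to0$ as $c\to\infty$, inequality (9) fails with probability greater than $\delta/2$ for large $c$. Inequality (8) requires no scaling condition.

### 5.3 A False Safety Certificate

The published bound can also overstate safety. Let $\mathcal X=\mathcal K=\{0,1,2\}$, $\mathcal T=\{1\}$, and $N=1$, with a single control. State $0$ moves to state $1$, and states $1$ and $2$ are absorbing. Take $l\equiv1$, and let $k(x,x')$ equal one if $x$ and $x'$ have the same parity and zero otherwise. Then $\rho=1$, and $V_1=k(1,\cdot)$ satisfies Assumption 1.

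Choose a sampling law with full support and mass $1-10^{-8}$ at state $0$. Let $M=10^6$ and $\lambda=\delta=0.1$. With probability at least $0.99$, every $x_i$ equals $0$. At $x=2$ we then have $\beta_i=1/(1.1M)$, the estimated safety probability is $10/11$, and $B<0.04$. Claim 3 would certify a safety probability above $0.86$, although the true value is zero.

On the same event, $A(2)=1/11$ and $\hat B\le B$, so the inequality in (10) fails as well. Here $V_0=\mathbf 1_{\{0,1\}}$ is not in $\mathscr H$, because every function in $\mathscr H$ takes the same value at $0$ and $2$. The extra hypothesis for $t=1$ in Theorem 8(ii) therefore cannot be dropped.

## 6 Conclusion

Under a mild scaling condition, the radius proposed in [1] bounds the fluctuation of the embedding estimate, and conditioning on the design gives a short proof of this fact. The radius does not bound the full error. Adding the computable term $A(x)$ gives a valid bound under Assumption 1, extended to $V_0$ for the last step of the recursion. Like Claim 3, our results concern one-step expectations of the true value functions. We do not bound the error accumulated by the approximate recursion, and Section 5.3 shows that the bound $NB$ proposed for it in [1] already fails at $N=1$.
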